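# On convergence rates of suprema with non-negligible trends: a proof by log-concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konakov (1994) found the exact rate, $1/\log T$, of the Gumbel approximation for the maximum over $[0,T]^d$ of a stationary Gaussian field with a trend, and the corresponding rate for kernel density estimates. The rate cannot be improved even at three points. We give a short proof, based on the fact that the maximum of a stationary Gaussian field on a torus has a density equal to the normal density times a nondecreasing log-concave function. It uses no Rice formula and no expansion of Laplace type integrals. We assume that the correlation function has compact support and is quadratic at the origin. The trend has a Hölder profile and a subpolynomial amplitude, and either the profile is Laplace regular or the amplitude is at most polylogarithmic. For density estimates we assume a positive Hölder density, a polynomial bandwidth and a bias of the same form.

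*Mathematics Subject Classification.* Primary 62G07; Secondary 60G60, 60G70, 62G20.

*Key words and phrases:* Kernel estimation, Gaussian fields, Gumbel law, log-concavity, hazard rate.

## 1 Introduction and Main Results

Let $y_1,y_2,\dots$ be independent random vectors in $\mathbb R^d$ with density $f$, and let $I^d=[0,1]^d$. Fix a continuously differentiable kernel $K$ with compact support and $\sigma^2=\int K^2>0$. The kernel estimate, its normalized deviation and its normalized bias are

$$f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-y_i}{h_n}\Big),\qquad \xi_n(x)=\sqrt{nh_n^d}\,\frac{f_n(x)-f(x)}{\sigma\sqrt{f(x)}},\qquad \mu_n(x)=E\xi_n(x).$$

We use two conditions on the density and the bandwidth.

**D:** $f$ is positive on $I^d$ and Hölder continuous in a neighbourhood of $I^d$.

**R:** $0<\liminf \log h_n^{-1}/\log n\le\limsup\log h_n^{-1}/\log n<1/d$.

When the bias is negligible, $\max\xi_n$ approaches the Gumbel law $\Lambda(z)=\exp(-e^{-z})$ at a logarithmic rate (Konakov and Piterbarg (1982)). For $d=1$, Hall (1991) showed that no normalization does better even at three points. Konakov (1994) extended both results to a bias comparable with the random error. His proof combines a Poisson approximation from Konakov and Piterbarg (1994), an expansion of the mean number of high local maxima, and expansions of Laplace type integrals by Leray–Gel'fand forms. The proof below uses none of these results.

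We begin with the Gaussian model

$$X_T(t)=\xi(t)+\mu_T(t),\qquad t\in[0,T]^d,$$

where $T\to\infty$, possibly along a sequence.

**C:** $\xi$ is a continuous centered stationary Gaussian field on $\mathbb R^d$ with unit variance. Its correlation function $\rho$ has compact support, and $1-\rho(t)\asymp|t|^2$ as $t\to0$.

**T:** $\mu_T$ is continuous and $\max_t|\mu_T(t)-\lambda_TG(t/T)|=O(T^{-\kappa})$ for some $\kappa>0$. Here $G$ is Hölder continuous on $I^d$, and $0\le\lambda_T=O(T^\varepsilon)$ for every $\varepsilon>0$.

Put $G_0=\max_{I^d}G$.

**Definition 1** (Konakov and Piterbarg (1994)). The function $G_0-G$ is *Laplace regular* if $\int_{I^d}e^{-s(G_0-G(x))}dx\sim cs^{-\tau}$ as $s\to\infty$, for some $c>0$ and $\tau\ge0$.

**L:** Either $G_0-G$ is Laplace regular, or $\lambda_T=O((\log T)^A)$ for some $A$.

Write

$$M_T=\max_{[0,T]^d}X_T-\lambda_TG_0,\qquad \Delta(z,a,b)=P\big(a(M_T-b)<z\big)-\Lambda(z).$$

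**Theorem 1.** *Assume **C**, **T** and **L**. For every set $\mathcal J\subset\mathbb R$ with at least three points,*

$$\liminf_{T\to\infty}\ (\log T)\inf_{a,b\in\mathbb R}\ \sup_{z\in\mathcal J}|\Delta(z,a,b)|>0.\tag{1}$$

*There are $a_T,b_T$ such that*

$$\sup_{z\in\mathbb R}|\Delta(z,a_T,b_T)|=O(1/\log T).\tag{2}$$

*The same holds for $\max|X_T|$, with $|G|$ in place of $G$ in the definition of $G_0$ and in **L**.*

This contains Theorem 1 of Konakov (1994). His hypotheses on the field and the trend imply **C** and **T**; the compact support of $\rho$ enters there through his Theorem A. His lower bound assumes the first alternative of **L**. His upper bound, including the special cases of a maximizing point or hypersurface, has $\lambda_T\asymp\sqrt{\log T}$ and so falls under the second. Thus second order Laplace regularity can be dropped, as can isotropy and second derivatives of the field. On the other hand, the constants $a_T,b_T$ in our proof are defined implicitly, whereas his proof gives explicit ones.

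For density estimates, condition **T** takes the following form.

**B:** $\max_{I^d}|\mu_n-\lambda_nG|=O(n^{-\kappa})$ for some $\kappa>0$. Here $G$ is Hölder continuous on $I^d$, and $0\le\lambda_n=O(n^\varepsilon)$ for every $\varepsilon>0$.

**Definition 2** (Konakov and Piterbarg (1994)). The bandwidth is *weakly optimal* if $\max_{I^d}|\mu_n|\asymp\sqrt{\log h_n^{-1}}$.

Write $\delta(z,a,b)=P\big(a(\max_{I^d}\xi_n-\lambda_nG_0-b)<z\big)-\Lambda(z)$.

**Theorem 2.** *(i) Assume **D**, **R** and **B**. Suppose that $G_0-G$ is Laplace regular or that $\lambda_n=O((\log n)^A)$ for some $A$. Then for every $\mathcal J$ with at least three points, and for suitable $a_n,b_n$,*

$$\liminf_{n\to\infty}\ (\log n)\inf_{a,b\in\mathbb R}\ \sup_{z\in\mathcal J}|\delta(z,a,b)|>0,\qquad \sup_{z\in\mathbb R}|\delta(z,a_n,b_n)|=O(1/\log n).\tag{3}$$

*The same holds for $\max|\xi_n|$, with $|G|$ in place of $G$ as in Theorem 1.*

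*(ii) Assume **D**, and let $f$ have Hölder continuous derivatives of order $p\ge1$ in a neighbourhood of $I^d$. Let $\int K=1$ and $\int y^\nu K(y)\,dy=0$ for $0<|\nu|<p$. Suppose that*

$$G(x)=\frac{(-1)^p}{\sqrt{f(x)}}\sum_{|\nu|=p}\frac{D^\nu f(x)}{\nu!}\int y^\nu K(y)\,dy\not\equiv0.$$

*Then for any $c>0$ the bandwidth $h_n=c\,(\log n/n)^{1/(2p+d)}$ is weakly optimal and satisfies the hypotheses of (i).*

Konakov's Theorem 2 does not list **B**, the order of the kernel or the smoothness of $f$ across the boundary of the cube. His reduction to Theorem 1 relies on them, and we have made them explicit.

The idea of the proof is as follows. Up to a power of $1/T$, the distribution function of $M_T$ is $\Lambda(S(u))$, where $e^{-S}$ is a sum of tail probabilities over blocks. The rate is decided by the curvature of $S$. If each block is closed up into a torus, log-concavity gives this curvature from a tail estimate that need only be correct up to constant factors.

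Several ingredients are known.

- The representation of the density of a Gaussian maximum as the normal density times a monotone function goes back to Ylvisaker (1968); see also Chernozhukov, Chetverikov and Kato (2015).
- Residuals normalized as in Lemma 1 appear in Taylor, Takemura and Adler (2005). For another use of Prékopa's theorem for Gaussian maxima, see Mulgund (2026).
- The block argument is classical (Piterbarg (1996)). Approximations with a power rate are due to Konakov and Piterbarg (1982, 1994); see also Konakov, Panov and Piterbarg (2020).
- Testing a curved function at three points is the idea of Hall (1991) and Konakov (1994).
- For Theorem 2, Konakov uses the coupling of Rio (1994). We use a direct Gaussian approximation of the maximum, in the spirit of Chernozhukov, Chetverikov and Kato (2014).

## 2 Auxiliary lemmas

In this section **C**, **T** and **L** hold and $T$ is large. Positive constants $c,C$ do not depend on $T$, and $\alpha\in(0,1]$ is a Hölder exponent of $G$. The standard normal density and tail are $\varphi$ and $\bar\Phi$. We use two classical results.

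- *Prékopa's theorem* (Prékopa (1973)): a marginal of a log-concave function is log-concave.
- *Slepian's inequality* (see Adler and Taylor (2007)): if two continuous centered Gaussian fields on a cube have unit variance, and the mean square increments of the first dominate those of the second, then the first has the stochastically larger maximum.

Put

$$l=\sqrt{2d\log T},\qquad k=\lceil T^{19/20}\rceil,\qquad m=T/k\sim T^{1/20}.$$

Fix $D\ge1$ with $\rho(t)=0$ for $|t|_\infty\ge D$. Note that $|\rho(t)|<1$ for $t\ne0$, since otherwise $|\rho(jt)|=1$ for all integers $j$.

The periodic function $\sum_{j\in\mathbb Z^d}\rho(t+jm)$ has nonnegative Fourier coefficients, because $\hat\rho\ge0$. It is therefore the correlation function of a stationary Gaussian field $\eta$ on the torus $(\mathbb R/m\mathbb Z)^d$. On each cube of side $m-D$ this field has the same law as $\xi$, so we may take it continuous. Its correlation is less than $1$ at distinct points and vanishes at sup-distance at least $D$. Let

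$$\Psi(v)=P(\max\eta>v).$$

**Lemma 1.** *The variable $\max\eta$ has density $\varphi q$, where $q$ is nondecreasing and log-concave.*

*Proof.* Let $\Gamma$ be a dyadic subgroup of the torus with $N\ge2$ points. Put $\rho_t=E\eta(t)\eta(0)$ and

$$Y=\max_{t\in\Gamma\setminus\{0\}}\frac{\eta(t)-\rho_t\,\eta(0)}{1-\rho_t}.$$

Then $Y$ is independent of $\eta(0)$, and the maximum over $\Gamma$ is attained at $0$ exactly when $Y\le\eta(0)$. Ties have probability zero. By stationarity, $\max_\Gamma\eta$ has density $\varphi q_N$, where $q_N(v)=NP(Y\le v)$.

The function $q_N$ is nondecreasing. Since $Y$ is a convex function of a standard Gaussian vector $g$, the set $\{(g,v):Y(g)\le v\}$ is convex. Hence $q_N$ is log-concave by Prékopa's theorem.

Now refine $\Gamma$. We have $q_N\bar\Phi\le1$, so by Helly's theorem a subsequence of $q_N$ converges pointwise and locally boundedly. The limit $q$ is nondecreasing and log-concave. As $\max_\Gamma\eta\to\max\eta$, the limit law has density $\varphi q$. ∎

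**Lemma 2.** *Uniformly in the indicated ranges,*

$$P\big(\max_{I^d}\xi>v\big)\asymp v^{d-1}\varphi(v)\quad(v\ge1),\qquad\quad \Psi(v)\asymp m^dv^{d-1}\varphi(v)\quad(v\ge l/4).$$

*Proof.* Let $g$ be standard Gaussian in $\mathbb R^{d+1}$, so that $P(|g|>v)\asymp v^{d-1}\varphi(v)$. For $|x|\le1/2$ put $e(x)=(x,\sqrt{1-|x|^2})$. Then $|x-y|\le|e(x)-e(y)|\le2|x-y|$.

By **C**, for a large constant $C$ and a small cube $Q$ centered at $0$, the mean square increments of $\xi$ on $Q$ lie between those of $\langle g,e(t/C)\rangle$ and $\langle g,e(Ct)\rangle$. The maximum of the second field is at most $|g|$. The maximum of the first equals $|g|$ when $g/|g|\in e(Q/C)$, an event of positive probability that is independent of $|g|$. Slepian's inequality gives the first estimate for $Q$, and a finite covering gives it for $I^d$.

The torus is covered by $Cm^d$ unit cubes, and contains at least $cm^d$ unit cubes on which $\eta$ is independent. For $v\ge l/4$ we have $m^dv^{d-1}\varphi(v)\le T^{d/20-d/16+o(1)}\to0$. The second estimate follows. ∎

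The next lemma turns this rough estimate into a precise one for the hazard rate $w=-\Psi'/\Psi$.

**Lemma 3.** *On $[l/2,\infty)$ the function $w$ is locally Lipschitz and, uniformly,*

$$w(v)=v+O(1/v),\qquad w'(v)\ge1-o(1)\quad\text{a.e.}$$

*Proof.* Since $\Psi(l/4)<1$, the function $q$ is positive near $[l/4,\infty)$. Being log-concave, it is locally Lipschitz there, and so is $w=\varphi q/\Psi$.

The normal hazard rate $w_0=\varphi/\bar\Phi$ is increasing, with $v<w_0(v)<v+1/v$ for $v>0$ and $w_0'(v)\to1$. Let $Y_v$ be the normal overshoot over $v$, that is, $P(Y_v>y)=\bar\Phi(v+y)/\bar\Phi(v)$. It decreases stochastically in $v$. We have

$$\frac{w_0(v)}{w(v)}=\frac{\Psi(v)}{q(v)\bar\Phi(v)}=E\,\frac{q(v+Y_v)}{q(v)}.$$

By Lemma 1, the ratio $q(v+y)/q(v)$ is at least $1$, nondecreasing in $y\ge0$ and nonincreasing in $v$. Hence $\theta=w/w_0$ is nondecreasing and at most $1$ on $[l/4,\infty)$.

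By Lemma 2, $\Psi(v)/\bar\Phi(v)\asymp m^dv^d$ on this range. So for $v\ge l/2$,

$$\frac{3v^2}{8}\,\big(1-\theta(v)\big)\le\int_{v/2}^v(1-\theta)w_0=\log\frac{\Psi(v)/\bar\Phi(v)}{\Psi(v/2)/\bar\Phi(v/2)}\le C.$$

Thus $\theta(v)=1-O(v^{-2})$. Both claims follow from $w=\theta w_0$ and $w'\ge\theta w_0'$. ∎

We now add the trend. Put

$$r(x)=\lambda_T\big(G_0-G(x)\big)\ge0,\qquad H(u)=k^d\int_{I^d}\Psi\big(u+r(x)\big)\,dx,\qquad S=-\log H.$$

The function $S$ is continuous and nondecreasing on $\mathbb R$.

**Lemma 4.** *There is $b_T\sim l$ with $S(b_T)=0$. On $[b_T-1,b_T+1]$ the derivative $S'$ is Lipschitz and, uniformly,*

$$S'(u)\sim l,\qquad S''(u)\ge\tfrac12\quad\text{a.e.},\qquad S'(u)-S'(b_T)=O\big(|u-b_T|+1/l\big).$$

*Proof.* Let $l/2\le u\le2l$ and $L(s)=\int e^{-sr(x)}dx\le1$. As $G$ is Hölder, $r\le1/u$ on a set of measure at least $c(1+u\lambda_T)^{-d/\alpha}$. Hence

$$L(2u)\ge c(1+u\lambda_T)^{-d/\alpha}=T^{-o(1)},\qquad\text{and}\qquad L(u/4)\le l^C L(2u).\tag{4}$$

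For polylogarithmic $\lambda_T$ the second inequality follows from the first. For a Laplace regular profile it follows from $L(s)\asymp(1+s\lambda_T)^{-\tau}$. This is our only use of **L**.

By Lemma 3, the ratio $\Psi(u+y)/\Psi(u)$ is at most $e^{-uy/2}$ for $y\ge0$, and at least $e^{-2uy}$ for $0\le y\le1$. Therefore

$$1\ge J:=\int\frac{\Psi(u+r)}{\Psi(u)}\,dx\ge L(2u)-e^{-u}L(u/4)\ge\tfrac12L(2u).$$

With Lemma 2 this gives $H(u)=k^d\Psi(u)J=T^{d+o(1)}e^{-u^2/2}$. So $H$ takes the value $1$ at a point $b_T\sim l$.

Let $E_u$ denote expectation under the probability density on $I^d$ proportional to $\Psi(u+r(x))$. For $r>u^{-1/2}$ and large $u$ we have $r^2e^{-ur/2}\le e^{-\sqrt u/8}e^{-ur/4}$. By (4),

$$E_ur^2\le\frac1u+e^{-\sqrt u/8}\,\frac{L(u/4)}{J}=o(1).$$

Put $V=w(u+r)$. By Lemma 3, $V=u+r+O(1/l)$, so $\operatorname{Var}_uV=o(1)$. For fixed $T$ the function $r$ is bounded and $\Psi'=-w\Psi$ is locally Lipschitz, so we may differentiate under the integral:

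$$S'(u)=E_uV=u+E_ur+O(1/l),$$

$$S''(u)=E_uw'(u+r)-\operatorname{Var}_uV\ge1-o(1)\quad\text{a.e.},$$

$$\frac d{du}E_ur=-\operatorname{Cov}_u(r,V)=o(1).$$

These relations give the three claims. ∎

**Lemma 5.** *For some $\gamma>0$,*

$$\sup_{u\in\mathbb R}\big|P(M_T\le u)-\Lambda(S(u))\big|=O(T^{-\gamma}).\tag{5}$$

*Moreover, for each $c>0$ there is $\gamma'>0$ with $\sup_uP(|M_T-u|\le T^{-c})=O(T^{-\gamma'})$.*

*Proof.* Since $b_T\sim l$, Lemmas 2 and 3 give, uniformly in $v\ge b_T-2$,

$$P\big(\max_{I^d}\xi>v\big)\le T^{-d+o(1)},\qquad \Psi(v)+|\Psi'(v)|\le k^{-d}T^{o(1)}.\tag{6}$$

Let $u\ge b_T-1$ and $Z=X_T-\lambda_TG_0$, so that $Z\le\xi+1$. Divide $[0,T]^d$ into $k^d$ blocks $B=jm+[0,m]^d$, with cores $B'=jm+[0,m-D]^d$. Put $\pi_B=P(\max_{B'}Z>u)$. By (6), $\pi_B\le k^{-d}T^{o(1)}$.

The field is independent on different cores, and the rest of $[0,T]^d$ is covered by $CT^d/m$ unit cubes. Using (6) and $|\prod(1-\pi_B)-e^{-\sum\pi_B}|\le\sum\pi_B^2$, we get

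$$P(M_T\le u)=\exp\Big(-\sum_B\pi_B\Big)+O\big(T^{o(1)}(m^{-1}+k^{-d})\big).$$

If $t$ and $Tx$ lie in $B$, then by **T**,

$$|Z(t)-\xi(t)+r(x)|\le\epsilon:=C\big(T^{-\kappa}+\lambda_Tk^{-\alpha}\big).$$

On a core, $\xi$ has the law of $\eta$, and the rest of the torus is covered by $Cm^{d-1}$ unit cubes. So (6) gives

$$\pi_B=\Psi\big(u+r(x)\big)+O\big(k^{-d}T^{o(1)}(\epsilon+m^{-1})\big).$$

Averaging over $x\in B/T$ and summing over $B$ yields $\sum\pi_B=H(u)+O(T^{o(1)}(\epsilon+m^{-1}))$. As $e^{-H}=\Lambda(S)$, this proves (5) for $u\ge b_T-1$.

By Lemma 4, $\Lambda(S(b_T-1))\le\exp(-e^{l/2})$, which is smaller than any power of $1/T$. Monotonicity now gives (5) for $u<b_T-1$. The last assertion follows from the same bound, from (5), and from $|H'|\le T^{o(1)}$ on $[b_T-1,\infty)$. ∎

## 3 Proofs of Main Results

### Proof of Theorem 1

The function $\Lambda(S)$ is continuous, so (5) also holds with $M_T<u$ in place of $M_T\le u$.

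*Upper bound.* Take $b_T$ from Lemma 4 and $a_T=S'(b_T)\sim l$. For $|z|\le a_T$, integrating the last estimate of Lemma 4 gives

$$S(b_T+z/a_T)=z+O\big((z^2+|z|)/l^2\big).$$

The error term is bounded on this range, and $\Lambda'(y)\le Ce^{-|y|}$. By the mean value theorem and (5),

$$|\Delta(z,a_T,b_T)|\le C(z^2+|z|)e^{-|z|}\,l^{-2}+O(T^{-\gamma})=O(l^{-2}).$$

Since $\Lambda(-a_T)+1-\Lambda(a_T)=o(l^{-2})$, monotonicity extends this bound to $|z|>a_T$. This proves (2).

*Lower bound.* Choose $z_1<z_2<z_3$ in $\mathcal J$. If (1) fails, then along a sequence of $T$ there are $a,b$ with $\Delta(z_i,a,b)=o(l^{-2})$ for $i=1,2,3$. Eventually $a\ne0$, and we may assume that $a$ has constant sign. Put $u_i=b+z_i/a$. By (5),

$$S(u_i)=z_i+o(l^{-2})\quad\text{if }a>0,\qquad S(u_i)\to\psi(z_i)\quad\text{if }a<0,$$

where $\psi(z)=\Lambda^{-1}(1-\Lambda(z))$. In both cases $S(u_i)$ is bounded, while $|S(b_T\pm1)|\to\infty$. So $|u_i-b_T|<1$, and Lemma 4 gives

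$$\frac{S(u_{i+1})-S(u_i)}{z_{i+1}-z_i}\sim\frac la,\qquad i=1,2.\tag{7}$$

Suppose that $a>0$. Then (7) gives $a\sim l$. The second divided difference of $z\mapsto S(b+z/a)$ at $z_1,z_2,z_3$ is $o(l^{-2})$. But $S''\ge1/2$ makes it at least $1/(4a^2)$, a contradiction.

Suppose that $a<0$. Then (7) shows that the three points $(z_i,\psi(z_i))$ are collinear. With $y=\Lambda(z)$ and $j(y)=-y^{-1}\log(1-y)$, we have $\psi'(z)=-j(1-y)/j(y)$. Since $j$ is positive and strictly increasing, $\psi$ is strictly convex, again a contradiction. This proves (1).

*The maximum of $|X_T|$.* Now $G_0=\max|G|$. Replace $I^d$ by two copies of itself, carrying the functions $r_\pm=\lambda_T(G_0\mp G)\ge0$. The new $L(s)$ lies between $\int e^{-s\lambda_T(G_0-|G|)}dx$ and twice this integral. So Lemma 4 holds with the same proof, up to factors of $2$.

In Lemma 5, an exceedance in a core is now the union of an exceedance by $X_T$ and one by $-X_T$. Each is treated as before. It remains to show that their intersections have total probability $O(T^{-c})$.

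An intersection requires $\xi(s)>b_T-2$ and $-\xi(t)>b_T-2$ for some $s,t$ in the same block. Cover each block by unit cubes. By independence and (6), the pairs of cubes at sup-distance at least $D$ contribute in total at most

$$Ck^dm^{2d}\,T^{-2d+o(1)}=k^{-d}T^{o(1)}.$$

There are $O(T^d)$ other pairs. On each of them the field $\xi(s)-\xi(t)$ has variance at most $4/(1+c)$, because $\min\rho>-1$, and its expected maximum is bounded. The Borell–TIS inequality (see Adler and Taylor (2007)) states that a continuous centered Gaussian field on a compact set, with variance at most $\varsigma^2$, exceeds its expected maximum by $x>0$ with probability at most $e^{-x^2/2\varsigma^2}$. So each such pair contributes at most

$$\exp\big(-(1+c)(2b_T-C)^2/8\big)=T^{-d(1+c)+o(1)}.$$

Thus Lemma 5 holds too, and the proofs of (1) and (2) apply unchanged. ∎

### Proof of Theorem 2

We use the following case of Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017). Let $U_1,\dots,U_n$ be i.i.d. centered vectors in $\mathbb R^N$, where $n\ge4$ and $N\ge3$. Suppose that $1/2\le EU_{1j}^2\le2$ and $|U_{1j}|\le\beta$ for all $j$, with $\beta\ge1$. If $\zeta$ is centered Gaussian with the covariance of $U_1$, then for every rectangle $\mathcal A$,

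$$\Big|P\Big(n^{-1/2}\sum_iU_i\in\mathcal A\Big)-P(\zeta\in\mathcal A)\Big|\le C\Big(\frac{\beta^2\log^7(Nn)}n\Big)^{1/6},\tag{8}$$

where $C$ is an absolute constant.

(i) Write $h=h_n$ and $T=1/h$. By **R**, $\log T\asymp\log n$. Let $W$ be Gaussian white noise on $\mathbb R^d$, and put

$$\xi(t)=\sigma^{-1}h^{-d/2}\int K(t-y/h)\,dW(y),\qquad X_T(t)=\xi(t)+\mu_n(t/T).$$

The correlation function $\rho(t)=\sigma^{-2}\int K(y+t)K(y)\,dy$ does not depend on $n$ and has compact support. Also

$$2\sigma^2\big(1-\rho(t)\big)=\int\langle t,\nabla K\rangle^2+o(|t|^2).$$

This quadratic form is positive definite, since $K$ is nonzero and has compact support. So a continuous version of $\xi$ satisfies **C**, and Theorem 1 applies to $X_T$. It suffices to show that the distribution functions of $\max\xi_n$ and $\max X_T$ differ uniformly by $O(n^{-c})$.

Let $\alpha\in(0,1]$ now be a Hölder exponent of $f$, and let $\Gamma\subset I^d$ be a grid of mesh about $n^{-3/\alpha}$. Both $\xi_n$ and $\mu_n$ are $\alpha$-Hölder with a nonrandom constant $Cn^2$, so they vary by $O(1/n)$ on grid cells. By Dudley's entropy bound (see Adler and Taylor (2007)),

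$$E\sup\big\{|\xi(s)-\xi(t)|:\ s,t\in[0,T]^d,\ |s-t|\le Cn^{-2}\big\}=O\big(n^{-2}\sqrt{\log n}\big).$$

Hence, outside an event of probability $O(n^{-1/2})$, restricting $\xi_n(x)$ and $X_T(Tx)$ to $x\in\Gamma$ changes their maxima by $O(1/n)$.

For $x\in\Gamma$ put

$$K_x(y)=\frac{K((x-y)/h)}{\sigma\sqrt{h^df(x)}},\qquad U_{i,x}=K_x(y_i)-EK_x(y_1).$$

Then $\xi_n(x)-\mu_n(x)=n^{-1/2}\sum_iU_{i,x}$ and $|U_{i,x}|\le Ch^{-d/2}$. The Gaussian vector

$$\zeta_x=\int\big(K_x(y)-EK_x(y_1)\big)\sqrt{f(y)}\,dW(y)$$

has the covariance of $U_1$, while $\xi(Tx)=\int K_x(y)\sqrt{f(x)}\,dW(y)$. By **D**, the difference $\zeta_x-\xi(Tx)$ has standard deviation $O(h^\alpha+h^{d/2})=O(h^{\alpha/2})$. In particular, $EU_{1,x}^2\to1$ uniformly. A union bound gives

$$P\big(\max_\Gamma|\zeta_x-\xi(Tx)|>h^{\alpha/4}\big)\le2|\Gamma|\exp(-ch^{-\alpha/2})=O(1/n).$$

By (8) and **R**, the distribution functions of $\max_\Gamma\xi_n$ and $\max_\Gamma(\zeta+\mu_n)$ differ uniformly by $O(n^{-c})$. The other approximations shift the level by $O(n^{-c})$, outside events of probability $O(n^{-c})$. By the last assertion of Lemma 5, such shifts change the distribution function of $\max X_T$ by at most a negative power of $n$. This proves (3). The argument for absolute values is identical, since (8) covers all rectangles.

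(ii) We have $Ef_n(x)=\int K(y)f(x-hy)\,dy$. Taylor's formula and the moment conditions on $K$ give, uniformly on $I^d$,

$$\mu_n=\lambda_nG+O(\lambda_nh^\alpha),\qquad\lambda_n=\sigma^{-1}\sqrt{nh^d}\,h^p,$$

where $\alpha$ is a Hölder exponent of the derivatives of order $p$. The function $G$ is Hölder continuous. For the stated bandwidth, **R** holds because $p\ge1$, and $\lambda_n\asymp\sqrt{\log n}$. Thus the hypotheses of (i) hold. Since $G\not\equiv0$, we also have $\max|\mu_n|\asymp\sqrt{\log h^{-1}}$, which is weak optimality. ∎

## References

[1] Adler, R. and Taylor, J. (2007). *Random Fields and Geometry.* Springer.

[2] Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). *Anti-concentration and honest, adaptive confidence bands.* Ann. Statist. **42**, 1787–1818.

[3] Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). *Comparison and anti-concentration bounds for maxima of Gaussian random vectors.* Probab. Th. Rel. Fields **162**, 47–70.

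[4] Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). *Central limit theorems and bootstrap in high dimensions.* Ann. Probab. **45**, 2309–2352.

[5] Hall, P. (1991). *On convergence rates of suprema.* Probab. Th. Rel. Fields **89**, 447–455.

[6] Konakov, V. (1994). *On convergence rates of suprema in the presence of non-negligible trends.* Preprint No. 103, Institut für Angewandte Analysis und Stochastik, Berlin.

[7] Konakov, V., Panov, V. and Piterbarg, V. (2020). *Extremes of Gaussian non-stationary processes and maximal deviation of projection density estimates.* arXiv:2005.11249.

[8] Konakov, V. and Piterbarg, V. (1982). *Convergence rates of maximal deviations distributions of Gaussian processes and empirical densities. I.* Probab. Th. and its Appl. **27**, 759–779.

[9] Konakov, V. and Piterbarg, V. (1994). *High level excursions of Gaussian fields and the optimal choice of the smoothing parameter.* Preprint, Univ. of Lund.

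[10] Mulgund, A. (2026). *Stochastic domination of Gaussian maxima by the regular simplex.* arXiv:2609.28452.

[11] Piterbarg, V. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields.* Amer. Math. Soc.

[12] Prékopa, A. (1973). *On logarithmic concave measures and functions.* Acta Sci. Math. (Szeged) **34**, 335–343.

[13] Rio, E. (1994). *Local invariance principles and their application to density estimation.* Probab. Th. Rel. Fields **98**, 21–45.

[14] Taylor, J., Takemura, A. and Adler, R. (2005). *Validity of the expected Euler characteristic heuristic.* Ann. Probab. **33**, 1362–1396.

[15] Ylvisaker, D. (1968). *A note on the absence of tangencies in Gaussian sample paths.* Ann. Math. Statist. **39**, 261–262.
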